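# Private Invitations in the Secretary Problem with Costly Interviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secretary problem in which each of $N$ applicants pays a cost $c\in(0,1)$ to be interviewed. Li and Toda showed that when offers depend only on the public history, the best success probability has order $N^{-c}$. We let the administrator commit to private, nonbinding messages, assume that all agents have only ordinal information, and consider her best equilibrium. If applicants still see the whole history of outputs, the success probability has exact order $N^{-\gamma}(\log N)^{-\beta}$, with explicit $\gamma<c$ and $\beta>0$. If they are shown only their position and the $r$ best outputs, without dates, it is asymptotic to $(1-c)^{r+1}/(ec\log N)$ for fixed $r\ge1$. We also find its order uniformly in $r$. Showing only the best output is asymptotically optimal among all rules for displaying genuine outputs.

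## 1 Introduction

What should an employer tell a candidate about the search so far? In the classical secretary problem the question does not arise. Applicants appear in random order, all are interviewed, and the administrator can hire the best of $N$ with probability tending to $1/e$ (Ferguson, 1989).

Li and Toda (2022) make the interview cost the applicant a fraction $c$ of the value of the job, so that he attends only if his chance of acceptance is at least $c$. Each applicant is shown all past outputs. In their *full learning equilibrium*, exactly those who beat the record attend, and each early interviewee is hired with probability $c$. They show that this is optimal when acceptance probabilities are functions of the public history, and that the success probability has order $N^{-c}$.

In this paper we ask whether the administrator can gain by privately advising some applicants not to come. The advice is not binding, and she gives it before she knows anything about the applicant. It seems only to throw candidates away, yet it changes the exponent. Throughout, she has commitment power and all agents have only ordinal information. Put $q=1-c$, let $v>1$ solve $ve^{1-v}=q$, and define

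$$\gamma=\frac{\log(1/q)}{v},\qquad \beta=\frac{3\log(1/q)}{2(v-1)}.\tag{1.1}$$

Then $\gamma<c$. We prove that, with all past outputs and their dates still on display, the best equilibrium success probability has order $N^{-\gamma}(\log N)^{-\beta}$. For $c=1/2$, the exponent falls from $0.5$ to about $0.26$.

The reason is that some searches are luckier than others. If a record survived many challengers, the standard is already high and few interviews remain to be paid for. The administrator would like to concentrate her compulsory early hires on unlucky searches. Under full learning she cannot, because applicants read her luck from the interview dates. By secretly discouraging random numbers of applicants, she makes the dates uninformative. She can then end the least lucky fraction $c$ of searches at each interview. The survivors form a traveling front with speed $v$, and $\beta$ comes from the logarithmic delay of this front.

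We then ask how much of the history should be displayed. If only the $r$ best outputs are shown, without dates, the power law disappears. For fixed $r\ge1$ the best success probability is asymptotic to $q^{r+1}/(ec\log N)$. Each further output on display thus costs a factor $q$, and we show that the power law returns when $r$ reaches about $(\log N)/v$. No rule for displaying genuine outputs is asymptotically better than $r=1$.

### 1.1 Related literature

The closest work is Li and Toda (2022), whose timing and payoffs we keep. Our results do not contradict their optimality theorem, since their administrator has no private information. They also remark that displaying past performance helps her by screening out weak applicants. We find that, asymptotically, the first displayed output supplies all of this benefit.

Other incentive problems have been studied in secretary models. Buchbinder, Jain, and Singh (2014) remove applicants' preferences over interview slots. Hahn, Hoefer, and Smorodinsky (2022) study persuasion of the employer, with and without disclosure of past candidates. In neither paper do applicants pay to be evaluated.

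Private recommendations in dynamic games go back to Myerson (1986). The idea of pooling histories in which an action benefits an agent with histories in which it benefits only the designer appears in Gershkov and Szentes (2009) and in Kremer, Mansour, and Perry (2014). Our decoy construction (Proposition 3.2) adapts the hidden exploration of Mansour, Slivkins, and Syrgkanis (2020). The difference here is that the only reward is a single job, and awarding it ends the search.

Populations whose lowest members are repeatedly removed are studied by Brunet and Derrida (1997) and Durrett and Remenik (2011). The logarithmic delay is due to Bramson (1978), and Berestycki, Penington, and Tough (2025) establish it for a Brownian analogue of our selection rule. We use known results and barrier methods for branching random walks (Addario-Berry and Reed, 2009; Aïdékon, 2013). Our contribution is to show that such a front both bounds every equilibrium and can be implemented in one.

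## 2 Model

**Agents.** There are an administrator and applicants $n=1,\dots,N$ with distinct abilities $\theta_n>0$. It is common knowledge that all $N!$ rankings are equally likely.

**Actions.** At date $n$ the administrator sends applicant $n$ a private message from a finite set. He then completes the interview ($a_n=1$) or declines ($a_n=0$), producing output $y_n=a_n\theta_n$. She accepts him ($d_n=1$), which ends the game, or rejects him for good ($d_n=0$).

**Payoffs.** Applicant $n$ receives $a_n(d_n-c)$, where $c\in(0,1)$. The administrator maximizes the probability of *success*, the event $\mathcal S$ that she accepts the best of all $N$ applicants.

**Information.** All information about abilities is ordinal. The administrator observes who completes an interview and how the interviewees rank. Before acting, applicant $n$ observes $n$, his message, a *display* of past outputs, and the ranking of these outputs together with his own ability. We consider three kinds of display.

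- *Depth $r=\infty$.* The whole history is shown, including the dates of all interviews.
- *Depth $r\in\{1,2,\dots\}$.* The outputs of the $r$ best interviewees are shown without dates, or of all interviewees if there are fewer than $r$.
- *Free display.* At each date the administrator chooses any subset of the interviewees' outputs. She cannot forge an output.

**Strategies.** The administrator publicly commits to a rule that determines her choices from her observations and private randomization. The applicants play a Bayesian Nash equilibrium, possibly mixed. Let $\pi_{N,r}$ be the supremum of $\Pr(\mathcal S)$ over rules and equilibria at depth $r$, and define $\pi_N^{\rm free}$ likewise.

Since play depends only on ranks, for the analysis we take the abilities to be independent $\mathrm{Exp}(1)$ variables. We use two standard facts. First, the successive relative ranks are independent and uniform. Second, the ranking of the first $n$ abilities is independent of their maximum. That maximum satisfies

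$$\Pr\Big(\max_{i\le n}\theta_i\ge\log n\Big)=1-(1-1/n)^n\ge1/2.\tag{2.1}$$

The letter $C$ denotes a positive constant that depends only on $c$ and may change between occurrences. We write $f\asymp g$ if $g/C\le f\le Cg$, and set

$$\lambda=1-\frac1v,\qquad m_k=vk-\frac{3}{2\lambda}\log(k+1).$$

## 3 Invitation equilibria

This section builds the equilibria that attain our bounds.

**Definition.** An equilibrium is an *invitation equilibrium* if the only messages are "invite" and "discourage," an applicant attends exactly when he is invited and beats every displayed output, and no other applicant is ever accepted.

To verify such an equilibrium, only one condition needs checking:

> **(IC)** An invited applicant who beats the display expects to be accepted with probability at least $c$ if he attends.

Invitations are issued before anything is known about the recipient. We may therefore regard the invited applicants' abilities as successive terms of an infinite i.i.d. sequence, independent of the administrator's randomization. Interviews occur at the record times $1=T_1<T_2<\cdots$ of this sequence. These times count invitations, not dates. After $t\ge1$ invitations, the number $J$ of further invitations up to and including the next interview satisfies

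$$\Pr(J>i)=\frac{t}{t+i},\qquad i=0,1,\dots,\tag{3.1}$$

whatever the administrator has observed.

**Lemma 3.1.** *Suppose that $t\ge1$ applicants have been invited by the end of date $n_1$ and nobody has been accepted. If the administrator invites everyone thereafter and accepts the first to attend, her conditional success probability is*

$$\frac1N\sum_{i=1}^{N-n_1}\frac{t}{t+i-1}\ge\frac{(N-n_1)t}{N^2}.$$

*Proof.* By (3.1), date $n_1+i$ is reached with probability $t/(t+i-1)$. That applicant is the best of all with probability $1/N$, independently of earlier play. The inequality follows from $t\le n_1$. ∎

Our first construction applies once a finite display is full. Applicants can no longer count interviews, so a long search can be hidden behind a single decoy hire.

**Proposition 3.2.** *Let $r<\infty$. Suppose the $r$th interviewee is rejected at date $n_0$, when $t$ applicants have been invited. Fix $n_1\in\{n_0,\dots,N\}$ and put*

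$$H=2+\log(N/t),\qquad p=\frac{q}{q+cH}.$$

*There is a continuation satisfying (IC) in which the administrator enters* search mode *with probability $p$. In this mode she invites everyone, rejects through date $n_1$, and accepts the first to attend after $n_1$.*

*Proof.* With probability $1-p$ she privately enters *decoy mode*. She discourages the next $U$ applicants, then invites everyone and accepts the first to attend. Here

$$\Pr(U=u)=\frac1H\Big(\frac1{t+u}+\mathbf 1_{\{u=0\}}\Big),\qquad 0\le u\le N-t.$$

These probabilities sum to at most one, and $U=\infty$ with the remaining probability.

Consider date $n_0+i\le N$. In search mode an interview occurs there with probability at most $1/(t+i)$. In decoy mode, by (3.1), it occurs with probability

$$\Pr(U+J=i)\ge\frac1H\Big(\Pr(J=i)+\frac{\Pr(J\le i)}{t+i}\Big)\ge\frac1H\cdot\frac{t+i}{(t+i)^2}=\frac1{H(t+i)}.$$

In both modes the applicant sees an invitation and $r$ undated outputs, all of which he beats. His odds of acceptance are therefore at least $(1-p)/(pH)=c/q$. This holds for each $(n_0,t)$, so it also holds after averaging over them. ∎

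When applicants can count interviews, each interview must end the search with probability at least $c$. Our second construction chooses which searches to end.

Let $\zeta_1,\zeta_2,\dots$ be independent uniform variables on $(0,1)$, drawn privately to break ties. Let $A_0$ be the sure event, and define

$$A_j=A_{j-1}\cap\{T_j+\zeta_j>\tau_j\},$$

where the number $\tau_j$ is chosen so that $\Pr(A_j)=q^j$. Thus step $j$ discards the fraction $c$ of surviving searches whose $j$th record came earliest. The next lemma says that the survivors have $\log T_k$ at least about $m_k$, and that few searches run far ahead of schedule. Its proof and the other long proofs are in the Appendix.

**Lemma 3.3.** *There are positive constants $C_0$ and $D$, depending only on $c$, such that the following hold for every $k\ge1$.*

*(i) $\Pr(A_k,\ \log T_k\ge m_k-C_0)\ge\frac34q^k$.*

*(ii) Let $\ell_j=\lceil De^{m_k}/(k-j+1)^4\rceil$ and $F=\bigcup_{j=1}^k(A_{j-1}\cap\{T_j>\ell_j\})$. Then $\Pr(F)\le\frac14q^k$.*

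It remains to hide the $T_j$. Fix $k\le r$, and put

$$B_j=2(k-j+1)^2\ell_j,\qquad \varepsilon_j=q^{k-j}/4,\qquad J_j=T_j-T_{j-1},$$

with $T_0=0$. The *concealment rule* has stages $j=1,\dots,k$. In stage $j$ the administrator proceeds as follows.

1. She draws $U_j$ uniformly from $\{0,\dots,B_j-1\}$ and discourages the next $U_j$ applicants.
2. She invites applicants until one attends. If $\ell_j$ invitations bring nobody, she discourages all remaining applicants.
3. Otherwise the $j$th interview occurs $G_j=U_j+J_j$ dates after the previous one (after date $0$ if $j=1$). She accepts if $G_j\notin[\ell_j,B_j]$, if $A_j$ fails, or if an independent coin with probability $\varepsilon_j$ comes up heads. In all other cases she rejects.

**Proposition 3.4.** *There is a constant $C_1$, depending only on $c$, with the following property. If $1\le k\le r\le\infty$ and $N\ge C_1e^{m_k}$, the concealment rule ends by date $C_1e^{m_k}$ and satisfies (IC). With probability at least $q^k/C_1$, it ends with $k$ rejected interviewees and at least $e^{m_k}/C_1$ invitations.*

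*Proof.* The duration is at most $2\sum_jB_j\le C(e^{m_k}+k^3)\le Ce^{m_k}$.

Since $k\le r$, an applicant can infer the stage from the display. It suffices to check (IC) when he also sees all dates. An invited applicant who beats the display in stage $j$ then knows precisely that the first $j$ interviews, counting his own, have certain gaps $g_1,\dots,g_j$. Necessarily $g_i\in[\ell_i,B_i]$ for $i<j$. If $g_j\notin[\ell_j,B_j]$ he is accepted for sure, so assume $g_j\in[\ell_j,B_j]$.

Whenever $1\le J_i\le\ell_i$, exactly one value of $U_i$ produces the gap $g_i$. Conditional on all the $T_i$ and $\zeta_i$, his observation therefore has probability

$$\mathbf 1_{R_j}\prod_{i\le j}\frac1{B_i}\prod_{i<j}(1-\varepsilon_i),\qquad R_j=A_{j-1}\cap\{J_i\le\ell_i\text{ for all }i\le j\}.$$

His posterior on these variables is thus the prior conditioned on $R_j$, whatever the gaps. Since $A_{j-1}\setminus F\subset R_j\subset A_{j-1}$, Lemma 3.3(ii) gives

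$$\Pr(A_j\text{ fails}\mid R_j)\ge\frac{cq^{j-1}-q^k/4}{q^{j-1}}=c-q\varepsilon_j.$$

He is rejected with probability at most $q(1+\varepsilon_j)(1-\varepsilon_j)\le q$, which is (IC).

Finally, by Lemma 3.3, the event $(A_k\cap\{\log T_k\ge m_k-C_0\})\setminus F$ has probability at least $q^k/2$. Given this event, all gaps lie in their ranges and no coin shows heads with probability at least

$$\prod_{i\ge1}\Big(1-\frac1{2i^2}\Big)\Big(1-\frac{q^{i-1}}4\Big)>0.$$

In that case there are $k$ rejections and $T_k$ invitations. ∎

## 4 Bounds on all equilibria

We now consider an arbitrary rule and equilibrium. Messages may be rich, weak applicants may attend, and an applicant may be hired without an interview. Let $K$ be the number of interviewees who are rejected.

**Lemma 4.1.** *At depth $r$, we have $\Pr(K\ge j)\le q^j$ for every integer $0\le j\le r$. If $r<\infty$, then also $\mathbb E(K-r)^+\le q^{r+1}/c$.*

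*Proof.* Take any collection of applicants' information sets. Let $\iota$ and $\alpha$ be the expected numbers of interviews and of accepted interviewees at these sets. Declining yields zero, so $\alpha\ge c\iota$. The expected number of rejected interviewees hence satisfies

$$\iota-\alpha\le q\iota,\qquad \iota-\alpha\le(q/c)\alpha.\tag{4.1}$$

For $1\le j\le r$, the $j$th interviewee is the only one who sees $j-1$ completed interviews. The first inequality gives $\Pr(K\ge j)\le q\Pr(K\ge j-1)$. The interviewees after the $r$th are those who see $r$ outputs. For them $\alpha\le\Pr(K\ge r)\le q^r$, and the second inequality applies. ∎

Next we bound the progress that one interview can make. An *exponential walk* is a sequence $S_j=\xi_1+\dots+\xi_j$ with independent $\mathrm{Exp}(1)$ steps and $S_0=0$.

**Lemma 4.2.** *The game can be coupled with an exponential walk so that, for every $j\ge0$, the steps after time $j$ are independent of $(S_j,\mathbf 1_{\{K\ge j\}})$, and*

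$$\Pr(\mathcal S,\ j\le K\le j+s)\le2\Pr(K\ge j,\ S_{j+s+1}\ge\log N)\qquad(s\ge0).\tag{4.2}$$

*Proof.* Let $X_n$ be the highest ability interviewed before date $n$, or $0$ if there is none. Take fresh independent $\mathrm{Exp}(1)$ variables $\theta_n'$ and $\xi_n'$. Set $\theta_n=\theta_n'$ if $\theta_n'\le X_n$, and $\theta_n=X_n+\xi_n'$ otherwise. By memorylessness, the abilities have the correct law and are independent of all the agents' random devices.

Actions at date $n$ depend on $\theta_n$ only through comparisons with earlier interviewees, and $\theta_n'$ determines these comparisons. Hence $\xi_n'$ is independent of the past and the date-$n$ actions taken together.

Call an applicant *examined* if he is interviewed or accepted. Put $\xi_j=\xi_n'$ if $n$ is the $j$th examined applicant, and use fresh variables once the game ends. The preceding paragraph shows that this is an exponential walk with the stated independence. Since $\theta_n\le X_n+\xi_n'$, an accepted applicant has ability at most $S_{K+1}$.

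The event on the left of (4.2) depends only on ranks and random devices, so it is independent of $\max_n\theta_n$. Intersect it with $\{\max_n\theta_n\ge\log N\}$ and use (2.1). ∎

The following estimate shows that no way of discarding searches moves the survivors much beyond $m_k$.

**Proposition 4.3.** *Fix $\eta\in(0,\lambda)$. Let $S$ be an exponential walk, and let $A_0\supset\dots\supset A_k$ be any events with $\Pr(A_j)\le q^j$. Suppose that $\xi_j$ is independent of $(S_{j-1},\mathbf 1_{A_{j-1}})$ for $1\le j\le k$. Then for all real $x$,*

$$\Pr(A_k,\ S_k\ge x)\le C_\eta\,q^ke^{-\eta(x-m_k)},$$

*where $C_\eta$ depends only on $c$ and $\eta$.*

## 5 Asymptotic behavior

The constructions of Section 3 match the bounds of Section 4. For $N\ge3$, define

$$\kappa_N=\Big\lceil\frac1v\Big(\log N+\frac3{2\lambda}\log\log N\Big)\Big\rceil.$$

**Theorem 1.** *Fix $c\in(0,1)$. Uniformly in $N\ge3$ and $r\in\{1,2,\dots,\infty\}$,*

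$$\pi_{N,r}\asymp\frac{q^{\min\{r,\kappa_N\}}}{1+(\kappa_N-r)^+}.$$

**Corollary 2.** *When the whole history is displayed, $\pi_{N,\infty}\asymp N^{-\gamma}(\log N)^{-\beta}$, with $\gamma$ and $\beta$ as in (1.1). Moreover, $\gamma<c$.*

*Proof.* The first claim follows from $q=e^{-\gamma v}$ and $3\gamma/(2\lambda)=\beta$. For the second, the equation for $v$ reads

$$\lambda v=-\log(1-c)-\log(1-\lambda).$$

With $s=\max\{c,\lambda\}$, this gives $v>-\log(1-s)/s\ge-\log(1-c)/c$, because $-\log(1-s)/s$ increases in $s$. ∎

Private messages alone therefore improve on full learning by a factor $N^{c-\gamma-o(1)}$. For fixed depth we also obtain the constant.

**Theorem 3.** *For fixed $c\in(0,1)$ and fixed finite $r\ge1$,*

$$\lim_{N\to\infty}\pi_{N,r}\log N=\frac{(1-c)^{r+1}}{ec},\qquad \lim_{N\to\infty}\pi_N^{\rm free}\log N=\frac{(1-c)^2}{ec}.$$

*In particular, displaying only the best output is asymptotically optimal.*

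Displaying nothing is far worse. Attendance is then independent of whether an applicant is the best, as is the decision to hire him unseen. There are at most $1/c$ interviews in expectation, so the success probability is at most $(1+1/c)/N$.

The table gives some values of the exponents in Corollary 2.

| $c$ (full learning exponent) | $v$ | $\gamma$ | $\beta$ |
|---|---|---|---|
| 0.1 | 1.53 | 0.069 | 0.30 |
| 0.5 | 2.68 | 0.259 | 0.62 |
| 0.9 | 4.89 | 0.471 | 0.89 |

These comparisons are asymptotic. We have not determined the constant in Corollary 2 or the exact optimum for finite $N$. The ordinal assumption is used in both the constructions and the upper bounds, since agents who could interpret numerical scores would have further information.

## Appendix A. Proofs

Write $L=\log N$ and $\kappa=\kappa_N$, so that $|m_\kappa-L|\le C$. Since $\gamma=\lambda-(\log v)/v<\lambda$ and $q^{-1}=e^{\gamma v}$, we can fix $\eta\in(\gamma,\lambda)$ and $w\in(0,v)$ such that

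$$\rho:=q^{-1}e^{-\eta w}<1.$$

Using $(k+1)/(j+1)\le k-j+1$, we obtain

$$w(k-j)-C\le m_k-m_j\le v(k-j)\qquad(0\le j\le k).\tag{A.1}$$

In Section A.1 only, $\eta\in(0,\lambda)$ is arbitrary and constants may depend on it.

### A.1 Proof of Proposition 4.3

We use two standard estimates (Aïdékon, 2013, Section 2.1). If $W$ is a centered nonlattice random walk with finite variance and $W_0=0$, then for $y\ge0$ and $n\ge1$,

$$\Pr\Big(\min_{i\le n}W_i\ge-y\Big)\le\frac{C(1+y)}{n^{1/2}},\qquad \Pr\Big(\min_{i\le n}W_i\ge0,\ W_n\le y\Big)\le\frac{C(1+y)^2}{n^{3/2}},\tag{A.2}$$

with $C$ depending on the step law. They imply

$$\Pr(W_i\ge-i^{1/5}\text{ for all }i\le n)\le Cn^{-1/2}.\tag{A.3}$$

Indeed, split the path at the time $i$ of its minimum. Apply the second estimate, with $y=i^{1/5}$, to the reversed walk $(W_{i-l}-W_i)_{l\le i}$. Apply the first, with $y=0$, to the walk after time $i$. The probability in (A.3) is then at most

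$$C\sum_{i=0}^n(i+1)^{-11/10}(n-i+1)^{-1/2}\le Cn^{-1/2}.$$

Now let $u_j(x)=q^{-j}\Pr(A_j,S_j\ge x)$. The hypotheses give

$$u_j\le1,\qquad u_0(x)=0\ \text{ for }x>0,\qquad u_j(x)\le q^{-1}\mathbb E\,u_{j-1}(x-\xi),$$

where $\xi$ is $\mathrm{Exp}(1)$. Write $x=m_k+y$. The claim is trivial for $y\le1$, and for $k\le3$ it follows from $\mathbb Ee^{\eta S_k}<\infty$. Assume $y>1$ and $k\ge4$.

Put $W_j=S_j-vj$ and define the barrier

$$b_j=\begin{cases}y,&j\le k/2,\\ y-\frac3{2\lambda}\log(k+1)+(k-j)^{1/5},&k/2<j\le k.\end{cases}$$

Let $\sigma$ be the first $j\le k$ with $W_j\ge b_j$, or $\infty$ if there is none. The process $q^{-j}u_{k-j}(x-S_j)$ is a bounded submartingale in the natural filtration of $S$. If $\sigma=\infty$, then $S_k<x$ and its final value is zero. Optional stopping gives

$$u_k(x)\le\mathbb E[q^{-\sigma};\sigma\le k].$$

Let $\hat{\mathbb E}$ denote expectation when the steps of $S$ are exponential with mean $v$, so that $W$ is centered. On the first $j$ steps, the density of the old law with respect to the new one is $v^je^{-\lambda S_j}=q^je^{-\lambda W_j}$. Hence

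$$u_k(x)\le\sum_{j=1}^k\hat{\mathbb E}[e^{-\lambda W_j};\sigma=j].\tag{A.4}$$

The terms with $j\le k/2$ total at most $e^{-\lambda y}$. For $j>k/2$,

$$e^{-\lambda b_j}=e^{-\lambda y}(k+1)^{3/2}e^{-\lambda(k-j)^{1/5}},\tag{A.5}$$

so the terms with $k/2<j\le3k/4$ total at most $Ce^{-\lambda y}$.

Let $j>3k/4$ and $n=\lfloor k/4\rfloor$. On $\{\sigma=j\}$, for all $1\le i\le n$,

$$W_i<y,\qquad W_j-W_{j-i}\ge b_j-b_{j-i}\ge-i^{1/5}.$$

These two conditions concern the first $n$ and the last $n$ of the $j$ steps. By (A.2) for $-W$ and (A.3), their joint probability under the new law is at most $Cy/n$.

At least $n$ steps lie in between. Their sum has a shifted gamma density bounded by $Cn^{-1/2}$. Given the outer steps, the expectation of $e^{-\lambda W_j}\mathbf 1_{\{W_j\ge b_j\}}$ is therefore at most $Cn^{-1/2}e^{-\lambda b_j}$.

By (A.5), the $j$th term of (A.4) is at most $Cye^{-\lambda y}e^{-\lambda(k-j)^{1/5}}$. Summing gives $u_k(x)\le Cye^{-\lambda y}\le Ce^{-\eta y}$. ∎

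### A.2 Proof of Lemma 3.3

(i) Let $f_j(x)=q^{-j}\Pr(A_j,\log T_j\ge x)$, so that $f_1(x)=\mathbf 1_{\{x\le0\}}$. Because $A_j$ retains the largest values of $T_j$,

$$f_j(x)=\min\{1,\ q^{-j}\Pr(A_{j-1},\log T_j\ge x)\}.$$

By (3.1), given the earlier record times and tie-breakers, $\log T_j-\log T_{j-1}$ stochastically dominates an $\mathrm{Exp}(1)$ variable $\xi$. Thus for $j\ge2$,

$$f_j(x)\ge\min\{1,\ q^{-1}\mathbb Ef_{j-1}(x-\xi)\}.$$

Consider a branching random walk started from one particle at $0$. Each particle has $\lfloor1/q\rfloor$ or $\lceil1/q\rceil$ children, with mean $1/q$, and the children have independent $\mathrm{Exp}(1)$ displacements. Let $M_j$ be the maximum in generation $j$, and let $\phi_j(x)=\Pr(M_j\ge x)$. A union bound over the first generation gives

$$\phi_j(x)\le\min\{1,\ q^{-1}\mathbb E\phi_{j-1}(x-\xi)\}.$$

Since $\phi_0=f_1$, induction yields $f_j\ge\phi_{j-1}$.

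We use the following special case of Aïdékon (2013, Theorem 1.1). Suppose the offspring number is bounded, is at least one, and has mean $\mu>1$. Suppose the displacements are independent copies of a nonlattice variable $V$ with

$$\mu\,\mathbb Ee^{-V}=1,\qquad \mathbb E[Ve^{-V}]=0,\qquad \mathbb Ee^{-(1+\delta)V}<\infty\ \text{ for some }\delta>0.$$

Then the minimum in generation $j$, less $\frac32\log j$, converges in law to a finite random variable.

Take $V=\lambda(v-\xi)$. The first condition is $q^{-1}ve^{1-v}=1$. The second holds because weighting by $e^{\lambda\xi}$ gives $\xi$ mean $v$, and the third holds because $\lambda<1$. Hence $M_j-m_j$ is tight. We can therefore choose $C_0$ with $\phi_{k-1}(m_k-C_0)\ge3/4$ for all $k\ge1$, which proves (i).

(ii) The $\ell_j$ are nondecreasing and $T_1=1\le\ell_1$. By considering the first $j$ with $T_j>\ell_j$, we obtain

$$F\subset\bigcup_{j=2}^kF_j,\qquad F_j=A_{j-1}\cap\{T_{j-1}\le\ell_j<T_j\}.$$

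Let $S_j$ be the $j$th record value of the invited sequence. By memorylessness, $S$ is an exponential walk, and Proposition 4.3 applies to it with the events $A_j$.

The event $F_j$ depends only on the tie-breakers and the ranking of the first $\ell_j$ terms. On $F_j$, the maximum of these terms is $S_{j-1}$. Writing $i=k-j+1$ and using (2.1), Proposition 4.3 and (A.1), we get

$$\Pr(F_j)\le2\Pr(A_{j-1},S_{j-1}\ge\log\ell_j)\le Cq^{j-1}e^{-\eta(\log\ell_j-m_{j-1})}\le CD^{-\eta}q^k\,i^4\rho^i,$$

with $C$ independent of $D$. Since $\sum_ii^4\rho^i<\infty$, a large enough $D$ gives (ii). ∎

### A.3 Proof of Theorem 1

Put $h=\min\{r,\kappa\}$ and $\Delta=\kappa-h$. We must show that $\pi_{N,r}\asymp q^h/(1+\Delta)$. Since $1/N\le\pi_{N,r}\le1$, we may assume that $N$ is large.

*Upper bound.* By Lemmas 4.1 and 4.2, Proposition 4.3 applies to the events $\{K\ge j\}$ for $j\le h$. In (4.2), condition on the last $s+1$ steps and use $\mathbb Ee^{\eta\xi}=(1-\eta)^{-1}$. Together with (A.1), this gives, for $j\le h$,

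$$\Pr(\mathcal S,\ j\le K\le j+s)\le\frac{Cq^je^{-\eta(L-m_j)}}{(1-\eta)^s}\le\frac{Cq^h\rho^{h-j}e^{-\eta w\Delta}}{(1-\eta)^s}.\tag{A.6}$$

Summing over $j<h$ with $s=0$ gives

$$\Pr(\mathcal S,\ K<h)\le Cq^he^{-\eta w\Delta}.$$

Next fix $\delta>0$ with $(1-\eta)^{-\delta}\le e^{\eta w/2}$. Taking $j=h$ and $s=\lfloor\delta\Delta\rfloor$ in (A.6) gives

$$\Pr(\mathcal S,\ h\le K\le h+s)\le Cq^he^{-\eta w\Delta/2}.$$

It remains to bound $\Pr(K>h+s)$. If $\Delta=0$, this is at most $q^h$. Otherwise $h=r$, and Lemma 4.1 with Markov's inequality bounds it by $q^{h+1}/(c(s+1))$. All three contributions are at most $Cq^h/(1+\Delta)$.

*Lower bound.* Let $k=\min\{r,\kappa-k_0\}$. By (A.1), we can choose the positive integer $k_0$, depending only on $c$, so that $C_1e^{m_k}\le N/4$. Run the concealment rule with $k$ stages.

By Proposition 3.4, with probability at least $q^k/C_1\ge q^h/C_1$, the rule ends with $k$ rejections at some date $n_0\le N/4$, after $t\ge e^{m_k}/C_1$ invitations. On this event,

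$$\log(N/t)\le v(\kappa-k)+C\le C(1+\Delta).\tag{A.7}$$

Whenever the $k$th interviewee is rejected, continue as below. Later applicants see at least $k$ outputs, so their information sets are distinct from those in Proposition 3.4.

If $k<r$, invite everyone and accept the first to attend, which satisfies (IC). Here $\Delta\le k_0$, so (A.7) gives $t\ge N/C$. By Lemma 3.1, the conditional success probability is at least $1/C$.

If $k=r$, apply Proposition 3.2 with $n_1=\lfloor N/2\rfloor$. By (A.7), search mode has probability at least $1/(C(1+\Delta))$. In that mode at least $N/5$ applicants are invited by date $n_1$, so Lemma 3.1 gives a conditional success probability of at least $1/10$.

In both cases $\pi_{N,r}\ge q^h/(C(1+\Delta))$. ∎

### A.4 Proof of Theorem 3

*Lower bounds.* Invite everyone until the $r$th interview, and accept each of the first $r$ interviewees with probability $c$. Let $n_1=\lfloor N/e\rfloor$. Since $T_r$ is finite almost surely, the probability that $r$ interviewees are rejected by date $n_1$ tends to $q^r$. If this happens, apply Proposition 3.2. If the $r$th rejection comes later, discourage all remaining applicants.

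Search mode has conditional probability at least $q/(q+c(2+L))$. In that mode everyone is invited, so by Lemma 3.1 the conditional success probability is

$$\frac{n_1}N\sum_{i=n_1}^{N-1}\frac1i\to\frac1e.$$

Hence $\liminf L\pi_{N,r}\ge q^{r+1}/(ec)$. Also $\pi_N^{\rm free}\ge\pi_{N,1}$.

*Upper bound at depth $r$.* Let $\pi_N^0\to1/e$ be the optimal success probability in the classical problem. Condition on all random devices and on the relative ranks up to a date at which the game has not ended. The remaining play is then a stopping rule based on the later relative ranks. These ranks are independent of the past and determine whether a later applicant is the best. The conditional success probability is therefore at most $\pi_N^0$. Applying this at the $k$th rejection of an interviewee gives

$$\Pr(\mathcal S)\le\Pr(\mathcal S,\ K<k)+\pi_N^0\Pr(K\ge k).\tag{A.8}$$

Fix $\epsilon\in(0,1/2)$ and take $k=\lfloor(1-2\epsilon)L\rfloor$. Chernoff's bound gives

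$$\Pr(S_k\ge(1-\epsilon)L)\le N^{-\delta}\quad\text{for some }\delta=\delta(\epsilon)>0.\tag{A.9}$$

By Lemmas 4.1 and 4.2, every equilibrium thus satisfies

$$\Pr(\mathcal S)\le2N^{-\delta}+\pi_N^0\,\frac{q^{r+1}}{c(k-r)}.$$

Multiply by $L$, let $N\to\infty$, and then let $\epsilon\to0$.

*Upper bound under free display.* Call an interviewee *blind* if he is shown no output, and *informed* otherwise. Let $\alpha_0$ and $\alpha_1$ be the probabilities of accepting a blind and an informed interviewee, respectively. Let $\iota_0$ be the expected number of blind interviews, so that $c\iota_0\le\alpha_0\le1$.

The first interviewee is always blind, so $\iota_0\ge\alpha_0+\alpha_1$. It follows that $\alpha_1\le q(\alpha_0+\alpha_1)\le q$. By (4.1), the number $K'$ of rejected informed interviewees satisfies $\mathbb EK'\le q^2/c$.

Let $Y$ be the highest ability of a blind interviewee, or $0$ if there is none. An applicant who is shown nothing attends independently of his ability. Hence

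$$\Pr(Y\ge\epsilon L)\le\iota_0N^{-\epsilon}\le N^{-\epsilon}/c.$$

Repeat the coupling of Lemma 4.2, assigning steps only to informed interviewees and to the accepted applicant. The accepted applicant's ability is then at most $Y+S_{K'+1}$. By (2.1) and (A.9),

$$\Pr(\mathcal S,\ K'<k)\le2\Pr(Y+S_k\ge L)\le2N^{-\epsilon}/c+2N^{-\delta}.$$

Inequality (A.8) also holds with $K'$ in place of $K$, and $\Pr(K'\ge k)\le q^2/(ck)$. Taking the same limits gives $\limsup L\pi_N^{\rm free}\le q^2/(ec)$. ∎
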